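# The Most Precise Causal Summary of Several Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal weighting selects, from a class of weighted average effects, the one that can be estimated most precisely. We remove the class. An estimator may use the data in any way, provided that it comes close to some non-negatively weighted average of the causal effects of $k$ treatments. For every design we determine the best local asymptotic precision, with its exact constant at high confidence. It is governed by cycles of at most $k+1$ contrasts, and it can be arbitrarily worse than the efficiency bound of every single contrast. For categorical and conditionally elliptical treatments, overlap-type weights attain it. For conditionally log-concave treatments, weights attain it up to a factor that is free of the dimension. With treatment deserts, weighting can fail altogether, while a nonlinear estimator succeeds for every bounded treatment density on a cube.

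## 1 Introduction

When effects are heterogeneous and overlap is limited, researchers often let precision choose the estimand. Crump et al. (2006) derived the most precisely estimable weighted effect of a binary treatment, and Hines et al. (2023) did the same for one continuous treatment. Yu (2026) showed that the continuous optimum has non-negative weights, remains identified across gaps in the treatment support, and can be estimated under general heteroskedasticity.

With several treatments, the researcher reports a vector of effects from which readers form contrasts. A joint regression contaminates each coefficient with the effects of the other treatments (Goldsmith-Pinkham et al., 2024). Using a different population for each contrast can produce intransitive rankings (Lopez and Gutman, 2017). The accepted remedy is to impose a common target population and minimize variance over it. For categorical treatments this gives the generalized overlap weights of Li and Li (2019); see also Goldsmith-Pinkham et al. (2024) and Yu (2026, Appendix B). For continuous treatment vectors, the literature fixes a weight or a family of interventions in advance (Powell et al., 1989; Huang et al., 2026).

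These optimality results compare weights with other weights. They do not say whether a common population, which can discard most of the sample, is necessary. An estimator could, for example, learn which contrasts are nearly homogeneous and use more of the sample for them. We therefore ask how precise any estimator can be if its only obligation is to have a causal interpretation.

Our first contribution is an answer for every design (Theorem 1). The obstruction is a statistical Condorcet cycle. Take contrasts that sum to zero, and for each a response surface under which that contrast is beneficial everywhere. No reported vector makes all the contrasts positive, so an estimator must err if the surfaces are hard to tell apart. We show that at high confidence this is the only obstruction.

Our second contribution is to show when weights attain the bound. They attain it exactly for categorical and conditionally elliptical treatments (Theorem 2). The precision lost by generalized overlap weights is thus a cost of reporting a coherent ranking, and no other method recovers it. For conditionally log-concave treatments, we give a formula for the bound and show that weights attain it, both up to universal constants (Theorem 3).

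Our third contribution concerns treatment deserts. With two or more treatments, weights cannot bridge the gaps in a heaped design, and there may be no weighted average effect with a square-integrable outcome weight. The bound over all estimators nevertheless stays uniformly finite, and a nonlinear estimator achieves a nearly parametric rate (Theorem 4).

The closest methodological work is the theory of linear functionals on convex sets, where two-point bounds are tight and affine estimators are nearly optimal (Donoho, 1994; Armstrong and Kolesár, 2021). Our target is a set, and our hypotheses form a union of convex sets, for which affine estimators can be poor (Cai and Low, 2004). Our upper bound borrows the separation of convex hypotheses from Goldenshluger et al. (2015) and the intersection of directional estimates from Lugosi and Mendelson (2019). The weight in Theorem 3 adapts Pólya's (1960) use of the distance to the boundary of a convex body; see Amato et al. (2026) for related geometric inequalities.

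Section 2 sets up the problem, and Section 3 derives the bound. Section 4 studies when weights are optimal, Section 5 treats deserts, and Section 6 concludes. Proofs are in the Appendix.

## 2 Causal Summaries of Several Treatments

### 2.1 The Statistical Target

We observe $n$ independent copies of $(Y,D,X)$, with treatments $D\in\mathbb R^k$ and covariates $X\in\mathbb R^p$. Under consistency and conditional mean independence, $\mathbb E[Y\mid D,X]=m(D,X)$, where $m(d,x)=\mathbb E[Y(d)\mid X=x]$. Write $\sigma^2(D,X)=\operatorname{Var}(Y\mid D,X)$ and $\omega=\sigma^{-2}$. The *design* is the law of $(D,X)$ together with $\sigma^2$. We maintain the following throughout.

**Assumption 1.** (a) $0<c_1\le\sigma^2\le c_2<\infty$. (b) $\mathbb E|D|^2<\infty$. (c) $\operatorname{Var}(D\mid X)$ is nonsingular almost surely.

For *continuous* treatments, the class $\mathcal M$ of response surfaces consists of all measurable $h(d,x)$ that are continuously differentiable in $d\in\mathbb R^k$, have bounded gradient $\nabla h=\nabla_d h$, and satisfy $\mathbb E\,h(0,X)^2<\infty$.

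For *categorical* treatments, $D$ takes $k+1$ affinely independent values, such as zero and the coordinate vectors. Here $\mathcal M$ keeps only the surfaces that are affine in $d$. This places no restriction on the arm means, and a direction $u$ represents a reallocation of probability among arms.

In both cases let
$$
\mathcal G(h)=\overline{\operatorname{conv}}\{\nabla h(d,x)\},\qquad \underline h(u)=\inf_{d,x}u'\nabla h(d,x).
$$
Thus $\mathcal G(m)$ is the closure of the set of non-negatively weighted average effects. If $\underline m(u)>0$, moving in direction $u$ helps at every dose and in every stratum. Every $\tau\in\mathcal G(m)$ then has $u'\tau>0$. This is the sign requirement of Blandhol et al. (2022), applied to all contrasts.

### 2.2 Balancing Weights

**Definition 1.** A square-integrable $\mathbb R^k$-valued function $\alpha(D,X)$ is a *balancing weight* if there is a probability measure $W$ such that $\mathbb E[\alpha h]=\int\nabla h\,\mathrm dW$ for all $h\in\mathcal M$. Let
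$$
\Sigma_\alpha=\mathbb E[\sigma^2\alpha\alpha'],\qquad \kappa_W^2=\inf_\alpha\lambda_{\max}(\Sigma_\alpha),
$$
where the infimum of an empty set is $\infty$.

The measure $W$ is the common target population. For $k=1$, minimizing $\Sigma_\alpha$ is the problem solved in Yu (2026, Theorem 1).

### 2.3 The Precision of an Arbitrary Estimator

We compare estimators in the local model
$$
P_{n,h}:\qquad Y=n^{-1/2}h(D,X)+\sigma(D,X)\varepsilon,\qquad \varepsilon\mid D,X\sim\mathcal N(0,1),
$$
with a fixed and known design. In this model $\Sigma_\alpha$ is the entire asymptotic variance of a weighting estimator. Lower bounds carry over to any larger model, including one with an unknown design. Our upper bounds do not use normality.

**Definition 2.** Fix $\gamma\in(0,1/2)$ and $L\in[1,\infty]$. For $t>0$, consider the surfaces $h\in\mathcal M$ with $\operatorname{diam}\mathcal G(h)\le Lt$.

(a) $t_{\rm sign}(\gamma,L)$ is the infimum of those $t$ for which some sequence of estimators $\hat\tau_n$ satisfies
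$$
\limsup_n P_{n,h}(u'\hat\tau_n\le0)\le\gamma
$$
for every such $h$ and every unit vector $u$ with $\underline h(u)\ge t$.

(b) $t_{\rm dist}(\gamma,L)$ is the infimum of those $t$ for which some sequence satisfies, for every such $h$,
$$
\limsup_n P_{n,h}\big(\operatorname{dist}(\sqrt n\,\hat\tau_n,\mathcal G(h))\ge t\big)\le\gamma .
$$

The first criterion asks only for the correct sign of a unanimous effect, one contrast at a time. The second asks that the whole vector be near a weighted average effect. Hence $t_{\rm sign}\le t_{\rm dist}$. Any other quadratic norm reduces to the Euclidean one by a linear transformation of $D$.

Let $z_\gamma=\Phi^{-1}(1-\gamma)$. For a balancing weight, $n^{-1/2}\sum_i\alpha(D_i,X_i)Y_i$ converges in law to $\mathcal N(\int\nabla h\,\mathrm dW,\Sigma_\alpha)$. The best sign threshold available from weights is therefore $\kappa_Wz_\gamma$, and
$$
t_{\rm sign}(\gamma,\infty)\le\kappa_Wz_\gamma. \tag{1}
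$$

## 3 The Efficiency Bound over All Estimators

### 3.1 Cycles of Contrasts

For a unit vector $u$, the scalar weights that are valid for that contrast alone are
$$
\mathcal A(u)=\{a\in L_2(P_{D,X}):\ \mathbb E[ah]\ge\underline h(u)\ \text{ for all }h\in\mathcal M\}.
$$
Replacing $h$ by $-h$ shows that $\mathbb E[ah]$ lies between the smallest and largest effects in direction $u$. Write $\|a\|_\sigma^2=\mathbb E[\sigma^2a^2]$ and $\|h\|_\omega^2=\mathbb E[\omega h^2]$.

**Definition 3.** A *cycle* $\mathsf c$ consists of affinely independent unit vectors $u_1,\dots,u_q$ and numbers $\lambda_j>0$ with $\sum_j\lambda_j=1$ and $\sum_j\lambda_ju_j=0$. Its cost is
$$
\kappa(\mathsf c)=\inf\Big\{\sum_j\lambda_j\|a_j\|_\sigma:\ a_j\in\mathcal A(u_j),\ \sum_j\lambda_ja_j=0\Big\}. \tag{2}
$$
Let $\kappa_q$ be the supremum of the cost over cycles with at most $q$ directions, and let $\kappa=\kappa_{k+1}$.

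Problem (2) lets each contrast have its own target population, as long as the estimates add up around the cycle. A cycle of length two is $\{u,-u\}$, so $\kappa_2$ is the standard deviation of the best weight for the hardest single contrast. Taking $a_j=u_j'\alpha$ gives $\kappa_2\le\kappa\le\kappa_W$.

### 3.2 The Bound

**Theorem 1 (Efficiency Bound for Causal Summaries).** For every design satisfying Assumption 1, the following hold.

(a) Let $q\ge2$ and $0<\kappa'<\kappa_q$. There is a finite $L_0$ such that, for all $L\ge L_0$ and $\gamma<1/q$,
$$
t_{\rm sign}(\gamma,L)\ge\kappa'(z_\gamma-z_{1/q}).
$$

(b) For all finite $L$ and all $\epsilon\in(0,1)$,
$$
t_{\rm dist}(\gamma,L)\le\frac{\kappa}{1-\epsilon}\sqrt{2\log(1/\gamma)+2k(k+1)\log(12L/\epsilon)}.
$$

Consequently, if $\gamma\to0$ and $L\to\infty$ with $\log L=o(\log(1/\gamma))$, then
$$
\frac{t_{\rm sign}(\gamma,L)}{z_\gamma}\to\kappa,\qquad \frac{t_{\rm dist}(\gamma,L)}{z_\gamma}\to\kappa .
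$$

The lower bound concerns the weaker criterion and the upper bound the stronger one. Thus $\kappa^2$ plays the role of an efficiency bound, although no estimand has been chosen.

The estimator in (b) solves (2) for each cycle in a finite net of directions. It then reconciles the resulting confidence bounds through a system of linear inequalities. It is nonlinear in the outcomes, and the population it describes may depend on the response surface.

## 4 When Balancing Weights Are Optimal

### 4.1 Categorical, Scalar and Elliptical Treatments

Define
$$
\bar\omega(x)=\mathbb E[\omega\mid X=x],\qquad e_\omega(x)=\frac{\mathbb E[\omega D\mid X=x]}{\bar\omega(x)},\qquad B_x=\mathbb E[\omega(D-e_\omega)(D-e_\omega)'\mid X=x]^{-1}.
$$
The matrix $B_x$ is the variance of the weighted least squares slope in stratum $x$. For $A\succeq0$ with trace one, let
$$
\Psi(A)=\mathbb E\Big[\frac1{\operatorname{tr}(AB_X)}\Big],\qquad \alpha_A=\frac{\omega B_X(D-e_\omega)}{\Psi(A)\operatorname{tr}(AB_X)}.
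$$
The weight $\alpha_A$ averages the stratum slopes in proportion to $1/\operatorname{tr}(AB_x)$. For $k=1$ it is the optimal weight of Hines et al. (2023) and Yu (2026). For categorical treatments with propensities $e_j(x)$, let $A$ correspond to the sum of all pairwise variances. The stratum weight is then proportional to $\{\sum_j\sigma_j^2(x)/e_j(x)\}^{-1}$, the generalized overlap weight.

**Theorem 2 (Exact Optimality of Weights).** Suppose that one of the following holds:

(i) the treatment is categorical;

(ii) $k=1$;

(iii) $D\mid X$ is elliptically symmetric and $\sigma^2$ depends only on $X$.

Then
$$
\kappa^2=\kappa_W^2=\frac1{\min_A\Psi(A)},
$$
and $\alpha_A$ attains $\kappa_W$ at any minimizer $A$. Moreover, $\kappa_W\le\sqrt6\,\kappa_4$.

Case (ii) recovers Chamberlain's (1992) bound for the partially linear model. The new content is the case $k\ge2$, which has the following consequence for reported standard errors.

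**Corollary 1.** In the designs of Theorem 2, let $\gamma<1/(k+1)$. Suppose that an arbitrary estimator $\hat\tau_n$ and a fixed matrix $\Sigma\succ0$ satisfy
$$
\liminf_nP_{n,h}\Big(\sqrt n\,u'\hat\tau_n+z_\gamma\sqrt{u'\Sigma u}\ge\underline h(u)\Big)\ge1-\gamma
$$
for all $u$ and all $h\in\mathcal M$. Then, for some $A$,
$$
\Sigma\succeq\big(1-z_{1/(k+1)}/z_\gamma\big)^2\,\Sigma_{\alpha_A}.
$$

Every procedure with valid standard errors is therefore matched, on all contrasts at once, by a fixed overlap-type weight. The factor tends to one as $\gamma\to0$. With three arms and $\gamma=0.025$, it already says that each standard error is at least $0.78$ times that of the weight. The inequality $\kappa_W\le\sqrt6\,\kappa_4$ gives a comparison that is free of $k$ at every $\gamma<1/4$.

**Remark 1.** Single contrasts cannot deliver this result. Let $k=2$ and $\sigma=1$, and let $X$ be a uniform angle. Let $D\mid X$ be centered Gaussian, with variance $1$ along that angle and $\epsilon^2$ across it. Under constant effects, least squares has variance $2/(1+\epsilon^2)$ for each unit contrast. Allowing heterogeneity raises this to
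$$
\kappa_2^2=\big(\mathbb E[1/(u'B_Xu)]\big)^{-1}=\epsilon^{-1}.
$$
By Theorem 2 and Jensen's inequality, reporting all contrasts coherently raises it to $\kappa^2=(1+\epsilon^{-2})/2$. Hence $\kappa/\kappa_2$ is unbounded.

### 4.2 Log-Concave Treatments

Outside Theorem 2, a within-stratum regression slope need not be an average gradient. Suppose that $D\mid X$ has a density $f$, and let $f_\omega=\omega f/\bar\omega$ be the precision-weighted density. It equals $f$ when $\sigma^2$ depends only on $X$. Define
$$
V_A(x)=\int|A^{1/2}\nabla f_\omega(\cdot\mid x)|,\qquad \bar\kappa^{-2}=\inf_{A\succ0,\ \operatorname{tr}A=1}\mathbb E\big[\bar\omega(X)V_A(X)^{-2}\big].
$$
The integral is a total variation and includes jumps at the boundary of the support. It is finite for every log-concave density, even one with infinite Fisher information.

**Theorem 3 (Dimension-Free Optimality of Weights).** Suppose that the treatment is continuous and $f_\omega(\cdot\mid x)$ is log-concave for almost every $x$. Then
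$$
\bar\kappa/\sqrt{48}\le\kappa_4\le\kappa\le\kappa_W\le\sqrt3\,\bar\kappa .
$$
In particular, for every $k$ and every $\gamma<1/4$,
$$
\tfrac1{12}\,\kappa_W(z_\gamma-z_{1/4})\le t_{\rm sign}(\gamma,\infty)\le\kappa_Wz_\gamma .
$$

The treatment density may vary with $x$ in any way. The upper bound comes from mixtures of explicit target populations. For a given $A$, weight the strata in proportion to $\bar\omega V_A^{-2}$. Within a stratum, use the dose density proportional to
$$
\int_0^{b}(b-s)\inf_{|z|<s}f_\omega(d+A^{1/2}z\mid x)\,\mathrm ds,\qquad b=1/V_A(x). \tag{3}
$$
A dose thus receives weight to the extent that all nearby doses are observed. The normalized density never exceeds $\tfrac32f_\omega$, and it vanishes at sharp boundaries.

## 5 Treatment Deserts

With one treatment, a balancing weight bridges a gap in the support (Yu, 2026, Proposition 2). With several, this fails when the gaps connect to the exterior of the support, as they do when doses are heaped near round numbers. The next theorem shows that the data still support a causal summary.

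**Theorem 4 (Causal Summaries without Balancing Weights).** Let $k\ge2$. Suppose that the treatment is continuous and that $D\mid X$ has a density on $[0,1]^k$ bounded by $M$. There is a constant $C=C(k,M)$ such that the following hold.

(a) $\kappa\le C\sqrt{c_2}$.

(b) For every $n$ and $\gamma\in(0,1)$, there is an estimator, depending on the law of $(D,X)$, such that
$$
P\Big(\operatorname{dist}(\hat\tau,\mathcal G(m))>C\sqrt{\log(2n/\gamma)/n}\Big)\le\gamma
$$
whenever $|Y|\le1$, $m\in\mathcal M$ and $|\nabla m|\le1$.

(c) Suppose that $D\in F^k$ almost surely, where $F$ is a finite union of disjoint closed intervals, each of length at most $\epsilon$. Then $\kappa_W\ge2\sqrt{c_1}/\epsilon$.

Take $D$ uniform on $F^k$, where $F$ has total length $1/2$. Then $M=2^k$ for every $\epsilon$, so $\kappa_W/\kappa\to\infty$ as the heaping becomes finer. If $F$ is instead a Cantor set of measure $1/2$, part (c) applies to covers of $F$ with every $\epsilon>0$. No balancing weight exists for that design, yet (a) and (b) hold. Part (b) is a finite-sample statement, and it needs neither local effects nor smoothness in $x$.

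**Remark 2.** The estimator compares outcomes at consecutive vertices of polygons whose sides follow a cycle. The sides may cross deserts, but the vertices must lie where doses are observed. The multidimensional Szemerédi theorem guarantees enough such polygons. The resulting constant is very large, so the theorem establishes feasibility and does not supply a practical procedure.

## 6 Conclusion

The most precise causal summary can be characterized without first choosing a class of estimands. Its precision is the cost of the hardest cycle of contrasts. This supports common weights against all competitors in categorical and elliptical designs, and up to a universal factor in log-concave designs. It also shows that weighting can be arbitrarily inefficient when the support is fragmented.

The results have three limits. The attaining estimators use the design, and the nonlinear one is computationally expensive. For $k\ge2$, the constant $\kappa$ is shown to be exact only as $\gamma\to0$, and we have not found the best constant in Theorem 3. Finally, our criterion protects every contrast, and a researcher who needs only a prespecified list may do better.

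## Appendix: Proofs

### A.1 Preliminary Lemmas

The directions of a cycle are affinely independent, so every linear relation among them is a multiple of $\lambda$:
$$
\sum_j\lambda_jw_ju_j=0\quad\Longrightarrow\quad w_1=\dots=w_q. \tag{A.1}
$$

**Lemma 1 (Least favorable surfaces).** If $0<\kappa'<\kappa(\mathsf c)$, there are $h_0\in L_2(P_{D,X})$ and $h_1,\dots,h_q\in\mathcal M$ with $\underline h_j(u_j)\ge1$ and $\|h_j-h_0\|_\omega<1/\kappa'$ for all $j$.

*Proof.* Give $L_2(P_{D,X})^q$ the norm $\max_j\|\cdot\|_\omega$. Let $\mathcal K$ be the set of tuples $(h_j-h_0)_j$ with $h_0\in L_2$, $h_j\in\mathcal M$ and $\underline h_j(u_j)\ge1$. It is convex and contains $(u_j'd)_j$.

Suppose that $\mathcal K$ misses the open ball of radius $1/\kappa'$. By the Hahn–Banach theorem there are $a_j$ with $\sum_j\lambda_j\|a_j\|_\sigma=1$ and
$$
\sum_j\lambda_j\mathbb E[a_j(h_j-h_0)]\ge1/\kappa'\quad\text{on }\mathcal K. \tag{A.2}
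$$
Since $h_0$ is unrestricted, $\sum_j\lambda_ja_j=0$.

If $g\in\mathcal M$ and $\underline g(u_j)\ge0$, any positive multiple of $g$ can be added to $h_j$. Hence $\mathbb E[a_jg]\ge0$. Apply this to $g=h-\underline h(u_j)\,u_j'd$, and put $w_j=\mathbb E[a_ju_j'D]$. We obtain
$$
\mathbb E[a_jh]\ge w_j\,\underline h(u_j)\quad\text{for all }h\in\mathcal M.
$$
Taking $h=\pm v'd$ gives $\mathbb E[a_jD]=w_ju_j$. Therefore $\sum_j\lambda_jw_ju_j=0$, and by (A.1) all $w_j$ equal some $w$. Evaluating (A.2) at $(u_j'd)_j$ gives $w\ge1/\kappa'$. The weights $a_j/w$ are then feasible in (2) and cost at most $\kappa'$, a contradiction. ∎

For $\eta\in(0,1)$, fix a symmetric $\eta$-net $\mathcal U$ of the unit sphere with $|\mathcal U|\le(6/\eta)^k$. A cycle is determined by its directions. There are thus at most $|\mathcal U|^{k+1}$ pairs $(\mathsf c,j)$ consisting of a cycle in $\mathcal U$ and one of its directions.

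**Lemma 2 (Reconciling the estimates).** Let $r\ge0$. For each cycle in $\mathcal U$, let numbers $T_{\mathsf c,j}$ and $r_{\mathsf c,j}$ satisfy $\sum_j\lambda_jT_{\mathsf c,j}=0$ and $\sum_j\lambda_jr_{\mathsf c,j}\le r$. Then the system
$$
u'\tau\ge\min_{(\mathsf c,j):\,u_j=u}(T_{\mathsf c,j}+r_{\mathsf c,j})-r,\qquad u\in\mathcal U, \tag{A.3}
$$
has a solution. If $T_{\mathsf c,j}+r_{\mathsf c,j}\ge\underline h(u_j)$ for all $(\mathsf c,j)$, every solution satisfies
$$
\operatorname{dist}(\tau,\mathcal G(h))\le\frac{r+\eta\operatorname{diam}\mathcal G(h)}{1-\eta}.
$$

*Proof.* Call the right side of (A.3) $\beta_u$. By Farkas' lemma, the system is solvable if $\sum_u\lambda_u\beta_u\le0$ on the polytope
$$
\Big\{\lambda\ge0:\ \sum_u\lambda_u=1,\ \sum_u\lambda_uu=0\Big\}.
$$
Its vertices have affinely independent supports, so they are cycles. At a cycle, the sum is at most $\sum_j\lambda_j(T_{\mathsf c,j}+r_{\mathsf c,j})-r\le0$.

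For the second claim, let $g$ be the projection of $\tau$ on $\mathcal G(h)$, and suppose that $\delta=|g-\tau|>0$. With $v=(g-\tau)/\delta$, we have $v'(\tilde g-g)\ge0$ for all $\tilde g\in\mathcal G(h)$. Choose $u\in\mathcal U$ within $\eta$ of $v$. Then
$$
r\ge\underline h(u)-u'\tau=\{\underline h(u)-u'g\}+u'(g-\tau)\ge-\eta\operatorname{diam}\mathcal G(h)+(1-\eta)\delta.\qquad∎
$$

We always select the solution of least norm, which is measurable.

Now let $a\in\mathcal A(u)$. If $g\in\mathcal M$ has $u'\nabla g\equiv0$, then so does $\pm g$ times any bounded function of $x$. Hence $\mathbb E[ag\mid X]=0$. Apply this to $g=1$ and to $g=v'd$ with $v\perp u$, and apply the definition of $\mathcal A(u)$ to $\pm u'd$. This gives a function $w$ with
$$
\mathbb E[a\mid X]=0,\qquad \mathbb E[aD\mid X]=w(X)u,\qquad \mathbb E\,w(X)=1. \tag{A.4}
$$
Call a measurable family of norms $\ell_x$ on $\mathbb R^k$ a *stratum bound* if, for every unit $u$ and every $a\in\mathcal A(u)$,
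$$
\mathbb E[\sigma^2a^2\mid X]\ge w(X)^2\ell_X(u)^2\quad\text{almost surely}.
$$
In every design, $\ell_x(u)=|B_x^{1/2}u|$ is a stratum bound. This follows from the Cauchy–Schwarz inequality applied to $\mathbb E[a\,u'B_X(D-e_\omega)\mid X]=w\,u'B_Xu$.

**Lemma 3 (A cycle forces common stratum weights).** For any stratum bound and any cycle,
$$
\kappa(\mathsf c)\ge\inf_{\mathbb Ew=1}\sum_j\lambda_j\big(\mathbb E[w^2\ell_X(u_j)^2]\big)^{1/2}\ge\Big(\mathbb E\Big[\Big\{\sum_j\lambda_j\ell_X(u_j)\Big\}^{-2}\Big]\Big)^{-1/2}.
$$

*Proof.* For weights feasible in (2), equation (A.4) gives $\sum_j\lambda_jw_j(X)u_j=0$. By (A.1), all $w_j$ coincide almost surely. This proves the first inequality. The second follows from the triangle inequality in $L_2$ and then the Cauchy–Schwarz inequality applied to $\mathbb Ew=1$. ∎

**Lemma 4 (Four contrasts suffice).** Suppose that a stratum bound has the form $\ell_x(u)=\int|Hu|\,S_x(\mathrm dH)$, where $S_x$ is a measure on matrices with $k$ columns. For $A\succ0$ with trace one, put $Q_A(x)=\int\|HA^{1/2}\|_F\,S_x(\mathrm dH)$, using the Frobenius norm. Then
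$$
6\kappa_4^2\ge1/\mathbb E[Q_A(X)^{-2}].
$$

*Proof.* If $k\ge3$, let $\theta_1,\dots,\theta_4$ be the unit vertices of a regular tetrahedron in $\mathbb R^3$, and let $\Gamma$ be a $k\times3$ standard Gaussian matrix. If $k\le2$, use the $k+1$ unit vertices of a regular simplex in $\mathbb R^k$, and let $\Gamma=I$. In both cases $\sum_j\theta_j=0$ and $\sum_j\theta_j\theta_j'\succeq\frac43I$.

Put $v_j=A^{1/2}\Gamma\theta_j$. Almost surely $\Gamma$ is injective, so $u_j=v_j/|v_j|$ and $\lambda_j\propto|v_j|$ form a cycle. By Lemma 3,
$$
\kappa_4\sum_j|v_j|\ge\Big(\mathbb E_X\Big[\Big\{\sum_j\ell_X(v_j)\Big\}^{-2}\Big]\Big)^{-1/2}. \tag{A.5}
$$

If vectors $y_j$ sum to zero, each has length at most $\frac12\sum_l|y_l|$. Hence $(\sum_j|y_j|)^2\ge2\sum_j|y_j|^2$. With $y_j=Hv_j$, this gives
$$
\sum_j\ell_x(v_j)\ge\sqrt{8/3}\int\|HA^{1/2}\Gamma\|_F\,S_x(\mathrm dH).
$$
The integral is $Q_A(x)$ times an average of terms $\|G\Gamma\|_F$ with $\|G\|_F=1$. For $k\le2$ these terms equal one. For $k\ge3$, each $\|G\Gamma\|_F^2$ is a convex combination of $\chi^2_3$ variables, and $\mathbb E[1/\chi_3^2]=1$. Two applications of Jensen's inequality yield
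$$
\mathbb E_\Gamma\Big\{\sum_j\ell_x(v_j)\Big\}^{-2}\le\tfrac38\,Q_A(x)^{-2}.
$$

Finally, take expectations over $\Gamma$ in (A.5). Since $\mathbb E|v_j|\le1$ and $y\mapsto y^{-1/2}$ is convex, $4\kappa_4\ge(\frac38\mathbb E\,Q_A^{-2})^{-1/2}$. ∎

### A.2 Proof of Theorem 1

*Part (a).* Choose a cycle with at most $q$ directions and cost above $\kappa'$. Take $h_0$ and $h_j$ from Lemma 1, and let $L_0=\max\{1,\max_j\operatorname{diam}\mathcal G(h_j)\}$. Suppose that $\hat\tau_n$ meets the sign criterion at $t$ for some $L\ge L_0$. The criterion then applies to each pair $(th_j,u_j)$.

Since $\sum_j\lambda_ju_j=0$, the events $E_{n,j}=\{u_j'\hat\tau_n\le0\}$ cover the sample space. Along a subsequence, therefore, some fixed $j$ has $P_{n,th_0}(E_{n,j})\ge1/q$.

Let $\Lambda_n$ be the likelihood ratio of $P_{n,th_j}$ to $P_{n,th_0}$, and let $\delta=t\|h_j-h_0\|_\omega$. Under $P_{n,th_0}$, the central limit theorem and the law of large numbers give $\log\Lambda_n\Rightarrow\delta Z-\delta^2/2$, with $Z$ standard normal. For any $c>0$, along the subsequence,
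$$
P_{n,th_j}(E_{n,j})\ge c/q-\mathbb E_{n,th_0}(c-\Lambda_n)_+ .
$$
At $c=\exp(-\delta z_{1/q}-\delta^2/2)$, the right side converges to $\Phi(-z_{1/q}-\delta)$. This limit is at most $\gamma$, so $z_\gamma-z_{1/q}\le\delta\le t/\kappa'$.

*Part (b).* Assume $\kappa<\infty$. Fix $\kappa'>\kappa$ and $\eta=\epsilon/(2L)$, and let $z$ be the square root in the statement. For each cycle in $\mathcal U$, choose weights $a_{\mathsf c,j}$ that are feasible in (2) and cost at most $\kappa'$. Set
$$
T_{\mathsf c,j}=n^{-1/2}\sum_ia_{\mathsf c,j}(D_i,X_i)Y_i,\qquad r_{\mathsf c,j}=z\|a_{\mathsf c,j}\|_\sigma,\qquad r=\kappa'z,
$$
and let $\sqrt n\,\hat\tau_n$ solve (A.3).

Each $T_{\mathsf c,j}$ is asymptotically normal, with mean at least $\underline h(u_j)$ and standard deviation $\|a_{\mathsf c,j}\|_\sigma$. The inequalities $T_{\mathsf c,j}+r_{\mathsf c,j}\ge\underline h(u_j)$ therefore all hold, except with limiting probability at most $|\mathcal U|^{k+1}e^{-z^2/2}\le\gamma$.

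When they hold, Lemma 2 bounds the distance by $(r+\eta Lt)/(1-\eta)$. Since $\eta(1+L)\le\epsilon$, this is below $t$ for every $t>r/(1-\epsilon)$. Let $\kappa'\downarrow\kappa$.

The limits follow from (a) with $q=k+1$, from (b), and from $z_\gamma\sim\sqrt{2\log(1/\gamma)}$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Step 1: stratum slopes are average gradients.* Let $\alpha_0=\omega B_X(D-e_\omega)$. We claim that $\mathbb E[\alpha_0h\mid X=x]=\int\nabla h\,\mathrm dW_x$ for a probability measure $W_x$.

In case (i), $h$ is affine in $d$ and the left side is its slope.

In case (ii), Fubini's theorem gives the identity with density $\mathbb E[\alpha_0\mathbb I(D>d)\mid X=x]$. As in Yu (2026, Remark 2), this is non-negative because $\alpha_0$ has conditional mean zero and changes sign once. Taking $h=d$ shows that it integrates to one.

In case (iii), an affine change of variables makes $D$ spherically symmetric within the stratum. Given $|D|=\rho$, the divergence theorem shows that the mean of $Dh(D)$ is $\rho^2/k$ times the average of $\nabla h$ over the ball of radius $\rho$. Average over $\rho$ and divide by $\mathbb E[\rho^2]/k$.

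It follows that $\alpha_A$ is a balancing weight whenever it is square-integrable.

*Step 2: the upper bound.* We have $1/\operatorname{tr}(AB_X)\le\mathbb E[\omega|D|^2\mid X]$, which is integrable. Thus $\Psi$ is continuous and has a minimizer $A$. Write $\Psi=\Psi(A)$ and $w^*=1/\{\Psi\operatorname{tr}(AB_X)\}$.

For a unit vector $v$, differentiate $\Psi((1-s)A+svv')$ at $s=0^+$. The integrand is convex in $s$, so monotone convergence applies and gives
$$
\mathbb E\Big[\frac{v'B_Xv}{\operatorname{tr}(AB_X)^2}\Big]\le\Psi .
$$
Hence $\Sigma^*=\Sigma_{\alpha_A}=\mathbb E[w^{*2}B_X]$ satisfies $\Sigma^*\preceq I/\Psi$, and $\kappa_W^2\le1/\Psi$. Also $\operatorname{tr}(A\Sigma^*)=1/\Psi$.

*Step 3: a cycle with second moment $A$.* We use the rank-one decomposition of Sturm and Zhang (2003). Write $\operatorname{diag}(1,A)=GG'$ with $G$ of full column rank. The symmetric matrix $G'\operatorname{diag}(-1,I)G$ has trace zero. It therefore has zero diagonal in some orthonormal basis $(o_j)$: choose a unit vector on which its quadratic form vanishes, and repeat on the orthogonal complement.

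The vectors $Go_j=(s_j,y_j)$ are linearly independent, and $|y_j|=|s_j|\ne0$. Put $\lambda_j=s_j^2$ and $u_j=y_j/s_j$. The blocks of the identity $\sum_jGo_jo_j'G'=\operatorname{diag}(1,A)$ give
$$
\sum_j\lambda_j=1,\qquad\sum_j\lambda_ju_j=0,\qquad\sum_j\lambda_ju_ju_j'=A.
$$
The vectors $(1,u_j)$ are linearly independent, so this is a cycle. By Step 2, the numbers $u_j'\Sigma^*u_j$ are at most $1/\Psi$ and have $\lambda$-average $1/\Psi$. Each therefore equals $1/\Psi$.

*Step 4: the lower bound.* Take any $w$ with $\mathbb Ew=1$ for which the left side below is finite. By the Cauchy–Schwarz inequality and Step 3,
$$
\sum_j\lambda_j\big(\mathbb E[w^2u_j'B_Xu_j]\big)^{1/2}\ge\sqrt\Psi\sum_j\lambda_j\mathbb E[ww^*u_j'B_Xu_j]=\sqrt\Psi\,\mathbb E[ww^*\operatorname{tr}(AB_X)]=\Psi^{-1/2}.
$$
Lemma 3 gives $\kappa\ge\Psi^{-1/2}\ge\kappa_W\ge\kappa$.

For the last claim, apply Lemma 4 with $S_x$ the point mass at $B_x^{1/2}$. It gives $6\kappa_4^2\ge1/\Psi(A)$ for every $A\succ0$ with trace one, and hence by continuity at the minimizer. ∎

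*Proof of Corollary 1.* Replace $D$ by $\Sigma^{1/2}D$ and $\hat\tau_n$ by $\Sigma^{-1/2}\hat\tau_n$. This preserves the hypotheses of Theorem 2 and the family of weights $\alpha_A$, and it reduces the claim to $\Sigma=I$. The estimator then meets the sign criterion at every $t>z_\gamma$. Theorems 1(a) and 2 give $\kappa_W(z_\gamma-z_{1/(k+1)})\le z_\gamma$, and some $\alpha_A$ has $\Sigma_{\alpha_A}\preceq\kappa_W^2I$. ∎

### A.4 Proof of Theorem 3

Fix a stratum and write $\varphi=f_\omega(\cdot\mid x)$. A log-concave density is bounded and has exponential tails. Its level sets $K_y=\{\varphi>y\}$, $y>0$, are bounded and convex. By the coarea formula, its total variation is $\int_0^\infty\operatorname{Per}(K_y)\,\mathrm dy\in(0,\infty)$. See Ambrosio et al. (2000) for the facts on total variation used here.

*Step 1: a stratum bound.* For a unit vector $u$, let $\nu(u)=\int|u'\nabla\varphi|$ and
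$$
g(s)=\int\min\{\varphi(d),\varphi(d+su)\}\,\mathrm dd=1-\tfrac12\|\varphi(\cdot+su)-\varphi\|_1 .
$$
Marginals of log-concave functions are log-concave (Prékopa, 1973), so $g$ is log-concave. Also $g(0)=1$ and $g'(0^+)=-\nu(u)/2$. Hence $g(s)\le e^{-s\nu(u)/2}$ for $s\ge0$.

On each line parallel to $u$, the function $\varphi$ is unimodal. Its mass at distance more than $s$ from the mode is therefore at most that line's contribution to $g(s)$. Let $c$ be the mean of $u'd$ under $\varphi$ on the line through $d$. A variance is at most the second moment about the mode, so
$$
\int(u'd-c)^2\varphi\le\int_0^\infty2s\,g(s)\,\mathrm ds\le8/\nu(u)^2 .
$$

Any $a\in\mathcal A(u)$ is orthogonal to all smooth compactly supported functions of $(D-uu'D,X)$. Thus $\mathbb E[a\mid D-uu'D,X]=0$, and $w(X)=\mathbb E[a(u'D-c)\mid X]$. The Cauchy–Schwarz inequality gives
$$
w^2\le\mathbb E[\sigma^2a^2\mid X]\cdot8\bar\omega/\nu(u)^2 .
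$$
Hence $\ell_x(u)=\nu(u)/\sqrt{8\bar\omega(x)}$ is a stratum bound.

The polar decomposition of the vector measure $\nabla\varphi$ puts this bound in the form of Lemma 4, with row vectors $H$ and $Q_A=V_A/\sqrt{8\bar\omega}$. Therefore $48\kappa_4^2\ge\bar\kappa^2$.

*Step 2: the weight within a stratum.* Fix $A\succ0$ with trace one, and change variables to $A^{-1/2}d$. Then $V=V_A(x)$ is the ordinary total variation of $\varphi$. Let $b=1/V$, let $\delta_y(d)$ be the distance from $d$ to the complement of $K_y$, and put
$$
U(d)=\frac12\int_0^\infty\big\{b^2-(b-\delta_y(d))_+^2\big\}\,\mathrm dy,\qquad J=\int_0^\infty\!\!\int_{K_y}(b-\delta_y)_+^2\,\mathrm dd\,\mathrm dy .
$$
By Fubini's theorem, $U$ is the function in (3) in the new variables, and $\int U=(b^2-J)/2$. The function $U$ is Lipschitz, with $0\le U\le b^2\varphi/2$ and
$$
|\nabla U(d)|\le\int_0^{\varphi(d)}(b-\delta_y(d))_+\,\mathrm dy\quad\text{almost everywhere}.
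$$
The Cauchy–Schwarz inequality gives $\int|\nabla U|^2/\varphi\le J$.

The inner parallel sets of a convex set are convex subsets of it, and so have no larger perimeter. By the coarea formula, $\{d\in K_y:\delta_y<s\}$ has volume at most $s\operatorname{Per}(K_y)$. Hence
$$
J\le V\int_0^b2(b-s)s\,\mathrm ds=b^2/3,\qquad \int U\ge b^2/3 .
$$
The density $W_x=U/\int U$ thus satisfies $W_x\le\frac32\varphi$ and $\int|\nabla W_x|^2/\varphi\le3V^2$.

Integration by parts also gives $k=-\int d'\nabla W_x\le\sqrt3\,V(\int|d|^2\varphi)^{1/2}$. By Assumption 1, $\mathbb E[\bar\omega V_A^{-2}]$ is finite.

*Step 3: combining strata.* Return to the original variables, and set
$$
\alpha=-w(x)\frac{\nabla W_x(d)}{f(d\mid x)},\qquad w=\frac{\bar\omega V_A^{-2}}{\mathbb E[\bar\omega V_A^{-2}]}.
$$
Then
$$
\operatorname{tr}(A\Sigma_\alpha)\le3\,\mathbb E[w^2V_A^2/\bar\omega]=3/\mathbb E[\bar\omega V_A^{-2}]\le3\bar\kappa^2. \tag{A.6}
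$$
Both $W_x$ and $|\nabla W_x|$ are bounded by multiples of $\varphi$, so integration by parts shows that $\alpha$ is a balancing weight. In particular, $\kappa_W<\infty$.

Balancing weights form a convex set, and $\alpha\mapsto\Sigma_\alpha$ is convex in the matrix order. The set of symmetric matrices that dominate some $\Sigma_\alpha$ is therefore convex. It is disjoint from the open convex set $\{S\prec\kappa_W^2I\}$. Separation gives $A_0\succeq0$ with trace one such that $\operatorname{tr}(A_0\Sigma_\alpha)\ge\kappa_W^2$ for every balancing weight.

Apply (A.6) to $A=(1-s)A_0+sI/k$ and let $s\downarrow0$. This gives $\kappa_W^2\le3\bar\kappa^2$, and hence $\kappa_W\le12\kappa_4$. The bounds on $t_{\rm sign}$ follow from Theorem 1(a) and (1). ∎

### A.5 Proof of Theorem 4

We use the theorem of Furstenberg and Katznelson (1978) in the following form. Fix $\delta>0$ and a dimension $\rho$, with coordinate vectors $\iota_1,\dots,\iota_\rho$. For all sufficiently large $N$, every subset of $\{0,\dots,N-1\}^\rho$ of density at least $\delta$ contains points $z,z+l\iota_1,\dots,z+l\iota_\rho$ for some integer $l\ge1$.

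Let $Q=[-k,k+1]^k$ and $\delta=1/(4M|Q|)$. Choose $N=N(k,M)$ so that the conclusion holds for all $\rho\le k$.

*Part (a).* Fix a cycle and a stratum. The set $S=\{d:f(d\mid x)\ge1/2\}$ has volume at least $1/(2M)$. Define the vertices $v_1=0$ and $v_{j+1}=v_j+\lambda_ju_j$, so that $v_{q+1}=0$ and $|v_j|\le1$.

For $z\in\{0,\dots,N-1\}^{q-1}$, let $\pi(z)=N^{-1}\sum_jz_jv_{j+1}$. Then $|\pi(z)|\le k$, so $S-\pi(z)\subset Q$. For $d$ uniform on $Q$, the set $\{z:d+\pi(z)\in S\}$ thus has expected density at least $2\delta$. Its density is at least $\delta$ for a set of $d$ of volume at least $\delta|Q|=1/(4M)$.

For each such $d$, the theorem supplies one of at most $N^{k+1}$ pairs $(z,l)$. By the pigeonhole principle and a translation, some $s=l/N\ge1/N$ satisfies
$$
|E|\ge\frac1{4MN^{k+1}},\qquad E=\{d:\ d+sv_j\in S\text{ for all }j\}.
$$
Taking the smallest such $l$ makes the choice measurable in $x$. Define
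$$
a_j(d,x)=\frac{\mathbb I(d\in E+sv_{j+1})-\mathbb I(d\in E+sv_j)}{\lambda_j\,s\,|E|\,f(d\mid x)},
$$
with $a_j=0$ outside $S$.

The sum $\sum_j\lambda_ja_j$ telescopes to zero. Moreover,
$$
\mathbb E[a_jh\mid X=x]=\frac1{|E|}\int_E\frac{h(d+sv_j+s\lambda_ju_j,x)-h(d+sv_j,x)}{s\lambda_j}\,\mathrm dd\ge\underline h(u_j),
$$
so $a_j\in\mathcal A(u_j)$. Since $f\ge1/2$ on $S$,
$$
\sum_j\lambda_j\|a_j\|_\infty\le C_0:=8(k+1)MN^{k+2}.
$$
This bound does not depend on the cycle, so $\kappa\le C_0\sqrt{c_2}$.

*Part (b).* Use these weights in Lemma 2, with $\eta=1/(2\sqrt n)$, $z^2=2\log(|\mathcal U|^{k+1}/\gamma)$, and
$$
T_{\mathsf c,j}=\frac1n\sum_ia_{\mathsf c,j}(D_i,X_i)Y_i,\qquad r_{\mathsf c,j}=\frac{z\|a_{\mathsf c,j}\|_\infty}{\sqrt n},\qquad r=\frac{C_0z}{\sqrt n}.
$$
By Hoeffding's inequality and a union bound, $T_{\mathsf c,j}+r_{\mathsf c,j}\ge\underline m(u_j)$ for all $(\mathsf c,j)$ with probability at least $1-\gamma$. Since $\operatorname{diam}\mathcal G(m)\le2$, the solution of (A.3) is then within $2(C_0z+1)/\sqrt n$ of $\mathcal G(m)$. The claim follows from $|\mathcal U|\le(12\sqrt n)^k$.

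*Part (c).* Let $\alpha$ be a balancing weight, and let $W_D$ be the dose marginal of its target population. The set $F^k$ is a finite union of disjoint closed boxes. Since $k\ge2$, its complement $O$ is connected.

For every smooth $h$ with compact support in $O$, we have $\int\nabla h\,\mathrm dW_D=\mathbb E[\alpha h]=0$. Hence $W_D$ is a constant multiple of Lebesgue measure on $O$. The constant is zero, because $W_D$ is finite and $O$ has infinite volume.

Choose a smooth compactly supported $h$ that, near each box, equals $d_1$ minus the first coordinate of the center of that box. Then $\partial_1h=1$ and $|h|\le\epsilon/2$ on $F^k$. Therefore
$$
1=\int\partial_1h\,\mathrm dW_D=\mathbb E[\alpha_1h]\le\frac{\epsilon}{2\sqrt{c_1}}\,\|\alpha_1\|_\sigma ,
$$
which gives $\kappa_W\ge2\sqrt{c_1}/\epsilon$. ∎
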